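# A Short Proof of the Limit Theorem for the Adaptive Group Benjamini–Hochberg Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Hu, Zhao, and Zhou (2010) gives the limiting threshold of the adaptive group Benjamini–Hochberg procedure and an asymptotic bound on its false discovery rate. It assumes finitely many nonvanishing groups, weakly dependent *p*-values with continuous limiting distributions, convergent estimators of the null proportions, and a derivative condition at a positive limiting threshold. We give a short, self-contained proof that uses no uniform convergence. The threshold is bounded by a nondecreasing function of itself, and this inequality passes to its limit superior in probability. The proof covers both the data-driven procedure and the threshold formula printed in that article, which differ. Two examples show that the printed bound fails for the formula when it promises a level below the nominal one, and that the limiting threshold cannot be allowed to vanish.

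**Keywords:** Adaptive procedure; False discovery rate; Fixed point; Group structure; Weak dependence

## 1. INTRODUCTION

The procedure of Benjamini and Hochberg (1995), known as BH, is the standard way to control the false discovery rate (FDR). When the hypotheses fall into groups, it is natural to favor those groups that appear rich in signals. The adaptive group BH (GBH) procedure of Hu, Zhao, and Zhou (2010), henceforth HZZ, does so by multiplying each *p*-value by the estimated null odds of its group.

The main theorem of HZZ is their Theorem 4, which contains their Theorem 2. Under weak dependence and a derivative condition, it shows that the GBH threshold converges and bounds the limiting FDR, even for inconsistent estimators of the null proportions. This is the result we reprove. Their finite-sample result for known proportions already has short proofs (Blanchard and Roquain 2008), and we do not revisit it.

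Earlier proofs of such limit theorems control an empirical process over a whole interval. Storey, Taylor, and Siegmund (2004) took this route under weak dependence, and Genovese, Roeder, and Wasserman (2006) took it for weighted *p*-values. Ferreira and Zwinderman (2006) obtained the limiting proportion of rejections from uniform convergence in probability. Durand (2019) treated optimized group weights for strictly concave alternative distributions. The shortest arguments we know concern unweighted BH. Armstrong (2022) deduced FDR control from a Glivenko–Cantelli lemma, and Dobriban (2026) bracketed the threshold between a feasible point and a strictly infeasible interval. Sun (2026, proof of theorem 2) obtained its convergence by combining uniform convergence with a uniform margin on such an interval. With estimated weights, this route also needs a uniform bound on the effect of the estimation, which HZZ derived from uniform continuity.

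We replace these three uniform estimates by one line. The threshold satisfies $\hat T\le f_N(\hat T)$ for a nondecreasing random function $f_N$ with a continuous pointwise limit $f$. If $u$ is the limit superior of $\hat T$ in probability, then

$$\hat T\le f_N(\hat T\vee u)\xrightarrow{P}f(u),\qquad\text{so}\qquad u\le f(u).$$

The limiting threshold is by definition the largest solution of the last inequality, so it is at least $u$.

The ingredients have precedents. The inequality $\hat T\le f_N(\hat T)$ is the first step of the fixed point theorem of Tarski (1955), and is the self-consistency condition of Blanchard and Roquain (2008). The limit superior in probability is familiar from Han and Verdú (1993). Monotonicity also replaces uniformity in the theory of monotone estimating equations (van der Vaart 1998, lemma 5.10), but that result does not apply here, since $t-f_N(t)$ is not monotone and may change sign many times. Our lower bound on the threshold is the usual one-point check, and our Lemma 1 is a standard sandwich, used for example by Ferreira and Zwinderman (2006, corollary 3.2). Our contribution is the displayed step, which makes this sandwich sufficient for the whole proof.

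Section 2 defines the procedure. Section 3 states the limit theorem and a variant without the derivative condition. Section 4 gives two examples that settle how the original statement must be read, and Section 5 is a summary. The proofs of the results in Section 3 are in the Appendix.

## 2. THE ADAPTIVE GBH PROCEDURE

### 2.1 Preliminaries

Fix $\alpha\in(0,1)$. There are $N$ hypotheses with *p*-values $P_i\in[0,1]$, divided into a fixed number $K$ of groups. Group $g$ contains $n_g$ hypotheses, of which $n_{g,0}$ are nulls and $n_{g,1}$ are alternatives. If $R$ hypotheses are rejected and $V$ of them are nulls, the false discovery proportion is $\mathrm{FDP}=V/(R\vee1)$, and $\mathrm{FDR}=E[\mathrm{FDP}]$. As $N\to\infty$, assume

$$n_g/N\to\pi_g,\qquad n_{g,0}/n_g\to\pi_{g,0},\qquad n_{g,1}/n_g\to\pi_{g,1},\tag{2.1}$$

with all limits in $(0,1)$.

Let $U_{N,g}$ and $F_{N,g}$ be the empirical distribution functions of the null and alternative *p*-values in group $g$. Weak dependence means that, for each real $x$,

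$$U_{N,g}(x)\xrightarrow{P}U(x),\qquad F_{N,g}(x)\xrightarrow{P}F_g(x),\tag{2.2}$$

where $U$ is the uniform distribution function on $[0,1]$ and $F_g$ is a continuous distribution function. HZZ assume almost sure convergence here, which is stronger.

### 2.2 Weighted Thresholds

Let the weights $\hat a_g\in(0,\infty]$ and the slope $\hat s\in(0,\infty)$ depend on the data in any way, subject to

$$\hat a_g\xrightarrow{P}a_g\in(0,\infty],\qquad \min_g a_g<\infty,\qquad \hat s\xrightarrow{P}s\in(0,\infty).\tag{2.3}$$

At threshold $t\ge0$, hypothesis $i$ in group $g$ is rejected if $P_i\le t/\hat a_g$, where $t/\infty=0$. (One may instead reject nothing in a group of infinite weight. The proofs hold under either convention.) The numbers of false rejections and of all rejections, divided by $N$, are

$$H_N(t)=\sum_g\frac{n_{g,0}}N\,U_{N,g}(t/\hat a_g),\qquad G_N(t)=H_N(t)+\sum_g\frac{n_{g,1}}N\,F_{N,g}(t/\hat a_g).$$

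Their limiting versions are

$$H(t)=\sum_g\pi_g\pi_{g,0}\,U(t/a_g),\qquad G(t)=H(t)+\sum_g\pi_g\pi_{g,1}\,F_g(t/a_g).$$

We have $G(0)=0$ and $G(t)>0$ for $t>0$. Also,

$$H(t)\le\kappa t,\qquad\text{where }\kappa=\sum_g\pi_g\pi_{g,0}/a_g>0.\tag{2.4}$$

With $\hat A=\max_g\hat a_g$ and $A=\max_g a_g$, define

$$\hat T=\sup\{0\le t\le\hat A:\ \hat s\,t\le\alpha G_N(t)\},\qquad t^*=\sup\{0\le t\le A:\ st\le\alpha G(t)\}.\tag{2.5}$$

Finally, let $B(t)=st/G(t)$ for $t>0$. At $t=0$ this ratio is $0/0$, so the existence of $B'(t^*)$ includes the condition $t^*>0$. The proof in HZZ also uses this condition.

### 2.3 The GBH Weights

Let $\hat\pi_{g,0}\in(0,1]$ be estimators satisfying

$$\hat\pi_{g,0}\xrightarrow{P}\zeta_g\in(0,1],\qquad\bar\zeta=\sum_g\pi_g\zeta_g<1,\tag{2.6}$$

and put $\hat\pi_0=\sum_g n_g\hat\pi_{g,0}/N$. The GBH weights and their limits are

$$\hat a_g=(1-\hat\pi_0)\frac{\hat\pi_{g,0}}{1-\hat\pi_{g,0}},\qquad a_g=(1-\bar\zeta)\frac{\zeta_g}{1-\zeta_g}.\tag{2.7}$$

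The event $\hat\pi_0=1$ has vanishing probability, so definitions on it do not matter. HZZ omit the common factor $1-\bar\zeta$ from the limit. This only changes the unit of $t$, and we keep the factor so that $\hat T$ and $t^*$ have the same unit.

Two versions of the threshold occur in HZZ, and both satisfy (2.3).

**Definition 1** (Data-driven version). Use the weights (2.7) with $\hat s=s=1$.

This is Definition 2 of HZZ, which applies BH at level $\alpha$ to the values $\hat a_gP_i$. Indeed, if that procedure makes $k$ rejections, its cutoff $\alpha k/N$ is the largest $t$ with $t\le\alpha G_N(t)$. Truncating at a finite $\hat A$ changes no decision, because $G_N(\hat A)=1$.

**Definition 2** (Printed version). Use the weights (2.7) with $\hat s=\sum_g\pi_g\pi_{g,0}/\hat a_g$, so that $s=\kappa$.

Now (2.5) gives equations (2.16) and (3.6) of HZZ. This version involves the true proportions $\pi_{g,0}$.

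## 3. GBH ASYMPTOTICS

### 3.1 The Limit Theorem

The only fact we need about the empirical processes is that they can be evaluated along a convergent sequence.

**Lemma 1.** Assume (2.1)–(2.3). If random variables $t_N\ge0$ converge in probability to a finite constant $t$, then $H_N(t_N)\xrightarrow{P}H(t)$ and $G_N(t_N)\xrightarrow{P}G(t)$.

**Theorem 1.** Assume (2.1)–(2.3), and suppose that $B$ has a nonzero derivative at $t^*$ (in particular, $t^*>0$). Then

$$\hat T\xrightarrow{P}t^*\qquad\text{and}\qquad\mathrm{FDP}(\hat T)\xrightarrow{P}\frac{H(t^*)}{G(t^*)}\le\frac{\alpha\kappa}{s},$$

and $\mathrm{FDR}(\hat T)$ converges to the same limit as the FDP.

Taking the GBH weights gives the theorem of HZZ.

**Corollary 1.** Assume (2.1), (2.2), and (2.6). Let $\zeta_g\ge b_g\pi_{g,0}$ with $b_g>0$ for every $g$, and put $b=\min_g b_g$. For either version, suppose that its function $B$ has a nonzero derivative at its limiting threshold $t^*$. Then $\hat T\xrightarrow{P}t^*$, and

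1. for the data-driven version, $\mathrm{FDR}(\hat T)\le\alpha/b+o(1)$;
2. for the printed version, $\mathrm{FDR}(\hat T)\le\alpha+o(1)$.

In particular, both versions have $\mathrm{FDR}(\hat T)\le\alpha+o(1)$ when every $b_g\ge1$.

**Remark 1.** Theorem 4 of HZZ states the bound $\alpha/b$. Part 1 proves it for the procedure used in practice, and part 2 implies it for the printed version when $b\le1$. In the remaining case, the printed version with $b>1$, the bound is false (Example 1). For consistent estimators $\kappa=1$, so the two versions share $B$ and $t^*$, and we recover Theorem 2 of HZZ. Their additional hypothesis $\lim_{t\downarrow0}B(t)\ne\alpha$ is not needed.

### 3.2 FDR Control Without a Derivative

The same one-line step, applied to the null *p*-values alone, bounds the FDP even if the threshold does not converge.

**Theorem 2.** Assume (2.1)–(2.3), and suppose that $B(t_0)<\alpha$ for some $t_0\in(0,A)$. Then $\Pr\{\mathrm{FDP}(\hat T)>q\}\to0$ for every $q>\alpha\kappa/s$. Consequently, $\mathrm{FDR}(\hat T)\le\alpha\kappa/s+o(1)$.

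**Remark 2.** This is a weighted counterpart of results of Storey, Taylor, and Siegmund (2004, theorem 4) and Armstrong (2022, theorem 4.2). Its proof uses the observation that a large FDP forces the null *p*-values to satisfy a step-up inequality of their own, an idea that underlies Su (2018). Corollary 1 does not depend on Theorem 2.

## 4. EXAMPLES

Both examples have two groups of equal size, $\pi_{g,0}=1/2$, and $\alpha=0.1$.

**Example 1** (The two versions differ). Take independent *p*-values with $F_g(x)=\sqrt x$ on $[0,1]$, and let $\hat\pi_{g,0}=3/4$. Then $a_g=3/4$ and $\kappa=2/3$, and we may take $b=3/2$. With $x=4t/3\in(0,1]$,

$$\frac{H(t)}{G(t)}=\frac{\sqrt x}{1+\sqrt x},\qquad B(t)=\frac s\kappa\cdot\frac{\sqrt x}{1+\sqrt x}.$$

Theorem 1 applies to both versions. For the data-driven version, $t^*=3/784$ and the FDR tends to $1/15=\alpha/b$. For the printed version, $t^*=1/108$ and the FDR tends to $\alpha>\alpha/b$. Both bounds in Corollary 1 are therefore attained.

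**Example 2** (The limiting threshold must be positive). One might try to admit $t^*=0$ by extending $B$ continuously and using a one-sided derivative. The FDR bound then fails. A failure of this kind for BH was shown by Gontscharuk and Finner (2013); here is a direct example in the present setting.

Let $N=2n$ with $n$ even, let $\hat\pi_{g,0}=1/2$, and let $F_g(x)=F(x)=2x-x^2$ on $[0,1]$. The two versions coincide, we may take $b=1$, and $B(t)=1/(3-2t)$ on $(0,1/2]$. Thus $t^*=0$, and the extension of $B$ has value $1/3\ne\alpha$ and right derivative $2/9$ there.

Let $W$ be uniform on $(0,1)$ and put $W'=(W-\alpha)\bmod1$. Take the null and alternative *p*-values to be

$$(j+W)/n\qquad\text{and}\qquad F^{-1}\{(j+W')/n\},\qquad j=0,\dots,n-1.$$

For each list, give the even indices to a group chosen by an independent fair coin and the odd indices to the other group, in random order. The marginal distributions are then exactly $U$ and $F$, and (2.2) holds with error at most $2/n$.

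The procedure is the step-up test with critical values $k\alpha/n$. Since $F(x)\le2x$, at most $3y+2$ of the *p*-values lie in $[0,y/n]$. Hence $R\le3\alpha R+2$, so $R\le2$, and only the two values with $j=0$ can be rejected. The null one is $W/n$, and the alternative one lies in $[W'/(2n),W'/n]$. If $W<\alpha$, only the null is rejected. If $\alpha<W<2\alpha$, both are rejected. If $W>2\alpha$, the null is not rejected. Therefore $\mathrm{FDR}=3\alpha/2$ for every such $N$.

## 5. SUMMARY

Under weak dependence, convergent weights, and a nonzero derivative of $B$ at a positive limiting threshold, we have proved the GBH limit theorem from pointwise convergence and monotonicity. Earlier arguments exclude all thresholds above the limit at once, which calls for uniform estimates. Here it suffices to examine one point, the limit superior of the threshold in probability. The same device gives the FDR bound without a derivative, provided $B$ falls strictly below $\alpha$ somewhere in $(0,A)$.

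## APPENDIX: PROOFS

The *limit superior in probability* of random variables $X_N\ge0$ is the constant

$$u=\inf\{v:\Pr(X_N>v)\to0\}.$$

Directly from this definition, $X_N\le Y_N\xrightarrow{P}y$ implies $u\le y$, and $X_N\vee u\xrightarrow{P}u$ whenever $u$ is finite.

### Proof of Lemma 1

Fix $g$. Then $x_N=t_N/\hat a_g$ converges in probability to $x=t/a_g$. For each $\delta>0$, with probability tending to one,

$$F_{N,g}(x-\delta)\le F_{N,g}(x_N)\le F_{N,g}(x+\delta).$$

The outer terms converge in probability to $F_g(x-\delta)$ and $F_g(x+\delta)$. Since $F_g$ is continuous, $F_{N,g}(x_N)\xrightarrow{P}F_g(x)$. The same argument applies to $U_{N,g}$. Summing over the groups and using (2.1) finishes the proof. ∎

### Proof of Theorem 1

Put

$$f_N(t)=\min\{\alpha G_N(t)/\hat s,\ \hat A\},\qquad f(t)=\min\{\alpha G(t)/s,\ A\}.$$

These functions are nondecreasing, and (2.5) reads $\hat T=\sup\{t\ge0:t\le f_N(t)\}$ and $t^*=\sup\{t\ge0:t\le f(t)\}$. Every $t$ in the first set satisfies $t\le f_N(t)\le f_N(\hat T)$, so $\hat T\le f_N(\hat T)$. Likewise $t^*\le f(t^*)$, and hence $B(t^*)\le\alpha$.

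*Upper bound.* Let $u$ be the limit superior of $\hat T$ in probability. It is finite because $\hat T\le\alpha/\hat s$. By Lemma 1 and (2.3),

$$\hat T\le f_N(\hat T\vee u)\xrightarrow{P}f(u).$$

Thus $u\le f(u)$, and so $u\le t^*$.

*Lower bound.* Just to the right of $t^*$ we have $B(t)>B(t^*)$, because there $B(t)>\alpha$ if $t^*<A$, and $B(t)=st$ if $t^*=A$. The nonzero derivative $B'(t^*)$ is therefore positive. Every $t<t^*$ close enough to $t^*$ then has $B(t)<\alpha$ and $0<t<A$, so $t<f(t)$. By Lemma 1 and (2.3),

$$\Pr(\hat T\ge t)\ge\Pr\{t\le f_N(t)\}\to1.\tag{A.1}$$

Together, the two bounds give $\hat T\xrightarrow{P}t^*$.

*Error rate.* Since $G(t^*)>0$, Lemma 1 and (2.4) yield

$$\mathrm{FDP}(\hat T)=\frac{H_N(\hat T)}{G_N(\hat T)\vee N^{-1}}\xrightarrow{P}\frac{H(t^*)}{G(t^*)}\le\frac\kappa s\,B(t^*)\le\frac{\alpha\kappa}s.$$

The FDP lies in $[0,1]$, so its expectation has the same limit. ∎

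### Proof of Corollary 1

Apply Theorem 1. For the printed version, $s=\kappa$. For the data-driven version, $s=1$ and

$$\kappa=\sum_g\frac{\pi_g(1-\zeta_g)}{1-\bar\zeta}\cdot\frac{\pi_{g,0}}{\zeta_g}\le\frac1b,$$

because the first factors are nonnegative and sum to one. ∎

### Proof of Theorem 2

Fix $q>\alpha\kappa/s$. Let $X_N=\hat T$ if $\mathrm{FDP}(\hat T)>q$, and let $X_N=0$ otherwise. Its limit superior in probability, $x$, is finite because $X_N\le\alpha/\hat s$.

When $\mathrm{FDP}(\hat T)>q$, the inequality $\hat T\le f_N(\hat T)$ gives $H_N(\hat T)>qG_N(\hat T)\ge q\hat s\hat T/\alpha$. In either case, therefore,

$$X_N\le\frac{\alpha H_N(X_N\vee x)}{q\hat s}\xrightarrow{P}\frac{\alpha H(x)}{qs}\le\frac{\alpha\kappa}{qs}\,x,$$

by Lemma 1 and (2.4). Hence $x\le\{\alpha\kappa/(qs)\}x$, which forces $x=0$.

Since $t_0<f(t_0)$, (A.1) holds at $t_0$. Thus

$$\Pr\{\mathrm{FDP}(\hat T)>q\}\le\Pr(\hat T<t_0)+\Pr(X_N\ge t_0)\to0.$$

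Finally, $\mathrm{FDR}(\hat T)\le q+\Pr\{\mathrm{FDP}(\hat T)>q\}$. Let $N\to\infty$ and then $q\downarrow\alpha\kappa/s$. ∎
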